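\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathbf A}
\newcommand{\W}{\mathbf W}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\tL}{\widetilde\Lambda}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Social Learning with Uncertain Models: General Aggregation Rules, Ergodic Networks, and the Point of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social learning with uncertain models, $m$ agents test hypotheses using likelihoods learned from finite prior evidence. Their beliefs are known to converge under log-linear aggregation on geometrically mixing networks. We prove almost sure convergence to a common limit for every aggregation rule lying between two power means, on every ergodic network. The rules and the network may depend on past observations, and no mixing rate is required. Ergodicity is also necessary for the log-linear rule to reach the centralized limit. Under uniform mixing we find the exact rate of convergence, and we determine the point of convergence for large evidence, which was open for the DeGroot rule. With $K$ signal values, $R$ training samples per agent and a power mean of order $p$, the limiting belief in the true hypothesis grows as $R^{(K-1)(1+p-p/m)/2}$, with log-normal fluctuations. This law does not depend on the network.
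\end{abstract}

\section{Introduction}

In \emph{non-Bayesian social learning} \cite{JMST}, agents identify the state of the world by combining private signals with an average of their neighbors' beliefs. Hare, Uribe, Kaplan and Jadbabaie \cite{HUKJ} extended this framework to agents whose likelihoods are estimated from finite training data, called prior evidence. Their main result \cite[Theorem III.6]{HUKJ} concerns a fixed connected graph with doubly stochastic weights. It states that log-linear beliefs converge almost surely to the geometric mean of the agents' asymptotic uncertain likelihood ratios.

That theorem and its extensions \cite{UHKJ,Gauss,General} rely on two features: the dynamics are linear in the log-beliefs, and the network mixes geometrically. Neither can simply be dropped, because the log-likelihood updates decay like $1/t$ and are not absolutely summable. For the DeGroot rule with finite evidence, \cite{HUKJ} proves a lower bound on the beliefs and observes convergence in simulations. It leaves open the point of convergence, which is needed to set test thresholds.

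In this work, we remove both restrictions. Beliefs converge to a common limit for all rules between two power means and all ergodic networks, even when both are chosen by an adversary who sees the past. The limit is that of \cite{HUKJ} times a factor that equals one for the log-linear rule (Theorem~\ref{thm:main}). Under uniform mixing, every such rule converges at the centralized rate (Theorem~\ref{thm:rate}). We then evaluate the limit for large evidence. A power mean of order $p$ multiplies the growth exponent of the true hypothesis by $1+p(1-1/m)$, and it multiplies the decay exponent of a nearby false hypothesis by $1-p(1-1/m)$ to leading order (Theorems~\ref{thm:true} and~\ref{thm:false}). The network does not appear in either factor.

Section~\ref{sec:lit} reviews the literature and Section~\ref{sec:pf} states the problem and the results. Section~\ref{sec:single} studies a single agent. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:point} determines the point of convergence. Section~\ref{sec:num} compares the theory with the simulations of \cite{HUKJ}, and Section~\ref{sec:end} concludes.

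\textbf{Notation:} Vectors and matrices are bold, and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm, $\osc(\x)=\max_ix_i-\min_ix_i$, $\bar x=\one'\x/m$ and $\x^\perp=\x-\bar x\one$. Products of matrices are written $\W_{t:s}=\W_{t-1}\cdots\W_s$, with $\W_{s:s}=\mathbf I$. Convergence in distribution is $\Rightarrow$, and $O_P(1)$ denotes a tight family of random variables. The constant $C$ may change from line to line.

\section{Literature Review}\label{sec:lit}

\subsection{Non-Bayesian Social Learning}

For precisely known likelihoods, Molavi, Tahbaz-Salehi and Jadbabaie \cite{MTJ} proved learning for a class of rules that contains the power means of order $|p|\le1$. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{ORC} extended this to heterogeneous, time-varying rules fixed in advance. Parasnis, Franceschetti and Touri \cite{PFT} allowed aperiodically varying connectivity. Kayaalp, \.Inan, Telatar and Sayed \cite{KITS} identified the rate of arithmetic aggregation as a Lyapunov exponent, and exponents of that kind enter Theorem~\ref{thm:false}. In these works the beliefs tend to zero or one. With finite evidence, the limit is a positive number whose value decides the test.

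We borrow several ideas from the theory of consensus. Ergodicity without a rate is studied in \cite{TN}, and deterministic averaging inequalities in \cite{PCC}. Lemma~\ref{lem:core} treats a noisy averaging inequality by the supermartingale method of Robbins and Siegmund \cite{RS} and a stopping argument due to Lenglart \cite{Len}. Lemma~\ref{lem:energy} uses a form of Birkhoff's contraction \cite{Bir} and the standard variance decrease under averaging \cite{NOOT}.

\subsection{Uncertainty Models}

The closest results are three extensions of \cite{HUKJ} by the same authors. The paper \cite{UHKJ} treats directed graphs that are strongly connected over windows of bounded length, using push-sum weights. The paper \cite{Gauss} treats Gaussian models. The paper \cite{General} treats regular parametric models, possibly misspecified, on a fixed graph, with convergence in probability. All three use log-linear aggregation. To our knowledge, convergence of the DeGroot beliefs with finite evidence has not been proved before, even on a fixed graph. The $\frac{K-1}{2}\log t$ growth of a single agent's log-likelihood ratio against a mixture, which we use below, is classical \cite{CB}.

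\section{Problem Formulation, Algorithms and Results}\label{sec:pf}

\subsection{Signals, Hypotheses, and Uncertain Models}

There are $m\ge2$ agents. At time $t\ge1$, agent $i$ observes a signal $\omega_{it}\in\{1,\dots,K\}$, $K\ge2$, with distribution $\bpi_i$. Signals are independent across agents and times, and $\mathbf n_{it}$ is the histogram of the first $t$ signals of agent $i$. Each hypothesis is tested separately, so we fix one hypothesis $\theta$ and omit it from most symbols. The prior evidence of agent $i$ is a vector of counts $\mathbf r_i$ with sum $R_i$. We use a filtration $(\F_t)$ such that the evidence is $\F_0$-measurable, and the signals at time $t$ are $\F_t$-measurable and independent of $\F_{t-1}$.

Let $B$ be the multivariate Beta function. The uncertain likelihood ratio of \cite{HUKJ} and its almost sure limit \cite[Lemma IV.4]{HUKJ} are
\begin{equation}\label{eq:Lambda}
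\Lambda_i(t)=\frac{B(\mathbf r_i+\mathbf n_{it}+\one)B(\one)}{B(\mathbf r_i+\one)B(\mathbf n_{it}+\one)},\qquad
\tL_i=\frac{B(\one)}{B(\mathbf r_i+\one)}\prod_{k}\pi_{ik}^{r_{ik}},
\end{equation}
with $0^0=1$. When $\omega_{it}=k$, the likelihood update \cite[Lemma V.1]{HUKJ} is
\begin{equation}\label{eq:ell}
\ell_{it}=\frac{\Lambda_i(t)}{\Lambda_i(t-1)}=\frac{1+r_{ik}/n_{ikt}}{1+R_i/(t+K-1)}.
\end{equation}

\subsection{Social Learning with General Aggregation Rules}

A \emph{network} is a sequence of column-stochastic matrices $\A_t$, $t\ge0$. Define the push-sum weights
\[
\y_0=\one,\qquad \y_{t+1}=\A_t\y_t,\qquad [\W_t]_{ij}=[\A_t]_{ij}\,y_{jt}/y_{i,t+1}.
\]
Then $\W_t$ is row-stochastic, $\y_{t+1}'\W_t=\y_t'$, and $\one'\y_t=m$. If the matrices are doubly stochastic, then $\y_t=\one$ and $\W_t=\A_t$.

Beliefs start at $\mu_{i0}=1$. Agent $i$ forms an aggregate $\nu_{it}$ of its neighbors' beliefs and sets
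\begin{equation}\label{eq:rule}
\mu_{i,t+1}=\ell_{i,t+1}^{\,1/y_{i,t+1}}\;\nu_{it}.
\end{equation}
The basic aggregates are the power means
\[
M_{it}(p)=\Big(\sum_j[\W_t]_{ij}\,\mu_{jt}^p\Big)^{1/p},\qquad M_{it}(0)=\prod_j\mu_{jt}^{[\W_t]_{ij}}.
\]
The \emph{log-linear} rule is $\nu_{it}=M_{it}(0)$, and it contains the main rules of \cite{HUKJ} and \cite{UHKJ}. The \emph{DeGroot} rule is $\nu_{it}=M_{it}(1)$.

\subsection{Assumptions and Definitions}

\begin{assumption}\label{as:net}
Each $\A_t$ is $\F_t$-measurable, and there is a constant $\delta>0$ with $y_{it}\ge\delta$ for all $i,t$.
\end{assumption}

The bound on $\y_t$ is automatic for doubly stochastic matrices. It also holds for the directed graphs of \cite{UHKJ}, by Lemma 8 there.

\begin{assumption}\label{as:rule}
Each $\nu_{it}$ is $\F_t$-measurable, and there is a constant $0\le\bar p<\infty$ with $M_{it}(-\bar p)\le\nu_{it}\le M_{it}(\bar p)$ for all $i,t$.
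\end{assumption}

The aggregate need not be monotone or continuous in the beliefs. It may vary with the agent, the time and the history.

\begin{definition}
The network is \emph{ergodic} if $\osc(\W_{t:s}\x)\to0$ as $t\to\infty$ for every $s$ and $\x$. It is \emph{uniformly mixing} if there are constants $\tau\ge1$ and $\eta>0$ such that all entries of all the matrices $\W_{t+\tau:t}$ are at least $\eta$.
\end{definition}

Ergodicity asks only that noiseless averaging reach consensus from every starting time. It follows from uniform mixing, which the networks in \cite{HUKJ,UHKJ,Gauss,General} satisfy, but it is much weaker. For example, let $\A$ be primitive and doubly stochastic and let $\lambda_t\in[0,1]$. Then $\A_t=(1-\lambda_t)\mathbf I+\lambda_t\A$ is ergodic whenever $\sum_t\lambda_t=\infty$, so the gaps between communications can grow arbitrarily fast.

The next assumption is used only to evaluate the limit.

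\begin{assumption}\label{as:large}
The network is doubly stochastic and uniformly mixing, with $\A_t$ measurable with respect to $\F_t$. All agents use $\nu_{it}=M_{it}(p)$ for one fixed $p\in\mathbb R$. All $\pi_{ik}$ are positive. The vectors $\mathbf r_i$ are independent multinomial samples of size $R_i$ from distributions $\bpi_{i\theta}$.
\end{assumption}

Under this assumption we write
\[
\kappa=p\,(1-1/m).
\]

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:net} and \ref{as:rule} hold, and fix finite prior evidence. Almost surely on the event that the network is ergodic, there is a finite $\Delta$ such that, for every agent $i$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\mu_{it}=\mu_\infty:=e^{\Delta}\Big(\prod_{j=1}^m\tL_j\Big)^{1/m}.
\end{equation}
If $\prod_j\tL_j>0$, then $\Delta$ is the absolutely convergent series
\begin{equation}\label{eq:Delta}
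\Delta=\frac1m\sum_{t\ge0}\sum_{i=1}^m y_{i,t+1}\log\frac{\nu_{it}}{M_{it}(0)}.
\end{equation}
In particular, the log-linear rule satisfies \eqref{eq:main} with $\Delta=0$.

Conversely, let a deterministic network satisfy Assumption \ref{as:net}. If the log-linear beliefs converge in probability to $(\prod_j\tL_j)^{1/m}$ for all finite evidence and all signal distributions, then the network is ergodic.
\end{theorem}

The main theorems of \cite{HUKJ} and \cite{UHKJ} are special cases with $\bar p=0$ and uniform mixing. For a power mean of order $p\ne0$, each term of \eqref{eq:Delta} has the sign of $p$ unless the beliefs being averaged coincide. Section~\ref{sec:sharp} shows that the theorem fails for $\bar p=\infty$, and for networks that can see one step ahead. Section~\ref{sec:general} extends it beyond multinomial models.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, let the network be uniformly mixing and let $\prod_j\tL_j>0$. Then, for every $i$,
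\begin{equation}\label{eq:rate}
\log\frac{\mu_{it}}{\mu_\infty}=\frac1m\sum_j\log\frac{\Lambda_j(t)}{\tL_j}+O(1/t)\quad\text{a.s.}
\end{equation}
Consequently $\sqrt t\,\log(\mu_{it}/\mu_\infty)\Rightarrow\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=\frac1{m^2}\sum_j\Big(\sum_{k:\pi_{jk}>0}\frac{r_{jk}^2}{\pi_{jk}}-R_j^2\Big).
\]
\end{theorem}

We turn to the value of $\mu_\infty$, starting with the true hypothesis. The next theorem allows $t=\infty$, with $\mu_{i\infty}=\mu_\infty$. It also allows certain agents, $R_i=\infty$, whose update is $\ell_{it}=\pi_{ik\theta}(t+K-1)/n_{ikt}$ when $\omega_{it}=k$.

\begin{theorem}\label{thm:true}
Let Assumption \ref{as:large} hold with $\bpi_{j\theta}=\bpi_j$ for all $j$. Let $t,R_1,\dots,R_m\in\{0,1,\dots,\infty\}$ vary in any way such that each $T_j=\min(t,R_j)$ is finite and
\[
L=\frac1m\sum_j\log(1+T_j)\to\infty.
\]
Then, for every $i$,
\[
\frac{\log\mu_{it}-\frac{K-1}{2}(1+\kappa)L}{\sqrt L}\ \Rightarrow\ \mathcal N\Big(0,\frac{\kappa^2(K-1)}{m}\Big).
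\]
\end{theorem}

For false hypotheses, let $R_j/R\to\rho_j\in(0,\infty)$ as a scale parameter $R$ tends to infinity. For $s>0$ define
\[
\ell_j^{(s)}(k)=\frac{\rho_j\pi_{jk\theta}+s\pi_{jk}}{(\rho_j+s)\pi_{jk}},\qquad
\chi_j^2=\sum_k\frac{(\pi_{jk\theta}-\pi_{jk})^2}{\pi_{jk}}.
\]
The \emph{frozen recursion} is \eqref{eq:rule} with $\ell_{jt}$ replaced by $\ell_j^{(s)}(\omega_{jt})$.

\begin{theorem}\label{thm:false}
Let Assumption \ref{as:large} hold with a fixed deterministic matrix $\A_t=\A$. In the frozen recursion, $t^{-1}\log\mu_{it}$ converges a.s.\ to a constant $\gamma(s)$ that does not depend on $i$. The limit of the actual recursion satisfies
\[
\frac1R\log\mu_\infty\ \to\ \Gamma:=\int_0^\infty\gamma(s)\,ds\quad\text{in probability as }R\to\infty.
\]
If $p\le1$ and $\bpi_{j\theta}\ne\bpi_j$ for some $j$, then $\Gamma<0$. For every $p$, as the $\bpi_{j\theta}$ approach the $\bpi_j$,
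\begin{equation}\label{eq:Gamma}
\Gamma=-\frac{1-\kappa}{2m}\sum_j\rho_j\chi_j^2+O\big(\max_j\chi_j^3\big).
\end{equation}
\end{theorem}

These two theorems describe the test of \cite{HUKJ}, which compares the limiting belief with a threshold. For any fixed threshold, the following hold with probability tending to one as the evidence grows.
\begin{enumerate}
\item If $-\frac m{m-1}<p\le1$, the true hypothesis is accepted and each false one is rejected. This includes the DeGroot rule.
\item If $p<-\frac m{m-1}$, the true hypothesis is rejected.
\item If $p>\frac m{m-1}$, every false hypothesis close enough to the truth is accepted.
\end{enumerate}
For $p\neq0$, Theorem~\ref{thm:true} also calibrates the threshold. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Rejecting when
\[
\log\mu_\infty<\tfrac{K-1}2(1+\kappa)L-z_\alpha|\kappa|\sqrt{(K-1)L/m}
\]
gives asymptotic type I error $\alpha$, and requires no knowledge of the graph beyond $m$.

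\section{Properties of the Uncertain Likelihood Update}\label{sec:single}

This section concerns one agent, so we drop the index $i$. Write $u_t=\log\ell_t$.

\subsection{Fixed Prior Evidence}

\begin{definition}
A sequence is \emph{regular} if it can be written as $d_t+b_t$, where both terms are adapted, $|d_t|$ is bounded by a deterministic constant, $\E[d_t|\F_{t-1}]=0$, and
\[
\sum_t\E[d_t^2|\F_{t-1}]+\sum_t|b_t|<\infty\quad\text{a.s.}
\]
\end{definition}

Multiplying the $t$th term by a uniformly bounded $\F_{t-1}$-measurable factor preserves regularity.

\begin{lemma}\label{lem:regular}
Let $\xi_t=r_{\omega_t}/\pi_{\omega_t}-R$ and $c=\sum_{k:\pi_k=0}r_k$. Then $u_t=\xi_t/t+O(t^{-4/3})$ a.s., and $u_t+c/t$ is regular. Moreover, $\tL>0$ if and only if $c=0$, and in that case
\begin{equation}\label{eq:product}
\log\frac{\Lambda(t)}{\tL}=\sum_k\sum_{l=1}^{r_k}\log\frac{n_{kt}+l}{t\pi_k}-\sum_{l=0}^{R-1}\log\frac{t+K+l}{t}.
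\end{equation}
\end{lemma}

\begin{proof}
Almost surely only categories with $\pi_k>0$ occur, and $n_{kt}=t\pi_k+O(t^{2/3})$. Inserting this in \eqref{eq:ell} gives the expansion. The $\xi_t$ are bounded and i.i.d.\ with mean $-c$, so we may take $d_t=(\xi_t+c)/t$. The remaining claims follow from \eqref{eq:Lambda} by writing the Beta functions as factorials.
\end{proof}

\subsection{Estimates Uniform in the Prior Evidence}

In this subsection all $\pi_k$ are positive. Constants and $O_P(1)$ terms are uniform in $t$ and $R$.

\begin{lemma}\label{lem:moments}
Let $1\le q<\infty$. For any finite evidence,
\begin{equation}\label{eq:crude}
\|u_t\|_{L^q}\le C\log(1+R/t).
\end{equation}
If the evidence is drawn from $\bpi$, with $R\le\infty$, then
\begin{equation}\label{eq:fine}
\|u_t\|_{L^q}\le Ct^{-1/2},\qquad \big\|\E[u_t|\F_{t-1}]\big\|_{L^q}\le C/t,\qquad \sum_{t>R}\E u_t^2\le C.
\end{equation}
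\end{lemma}

\begin{proof}
Let $\hat\pi_k=(n_k+1)/(N+K)$ be computed from $N$ draws from $\bpi$, and put $\varepsilon_k=\log(\pi_k/\hat\pi_k)$. Hoeffding's inequality and $\hat\pi_k\ge1/(N+K)$ give the first two of the bounds
\begin{equation}\label{eq:laplace}
\|\hat\pi_k-\pi_k\|_{L^q}\le\frac C{\sqrt{N+1}},\qquad\|1/\hat\pi_k\|_{L^q}\le C,\qquad\|\varepsilon_k\|_{L^q}\le\frac C{\sqrt{N+1}}.
\end{equation}
The third follows from Cauchy--Schwarz and
\begin{equation}\label{eq:logdiff}
|\log a-\log b|\le|a-b|(1/a+1/b).
\end{equation}
Since $\sum_k\pi_ke^{-\varepsilon_k}=1$ and $e^{-\varepsilon_k}\le1/\pi_k$, Taylor's formula gives
\begin{equation}\label{eq:drift}
\Big|\sum_k\pi_k\varepsilon_k\Big|\le C\|\boldsymbol\varepsilon\|^2,\qquad
\Big|\sum_k\pi_k\varepsilon_k-\frac12\sum_k\pi_k\varepsilon_k^2\Big|\le C\|\boldsymbol\varepsilon\|^3.
\end{equation}
Now define the predictors without and with the evidence,
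\[
a_t(k)=\frac{n_{k,t-1}+1}{t+K-1},\qquad a_t^R(k)=\frac{r_k+n_{k,t-1}+1}{R+t+K-1}.
\]
For $k=\omega_t$, the logarithms of the numerator and denominator on the right of \eqref{eq:ell} both lie between $0$ and
\[
\log\Big(1+\frac R{ta_t(k)}\Big)\le\frac{\log(1+R/t)}{a_t(k)}.
\]
Together with \eqref{eq:laplace}, this proves \eqref{eq:crude}.

Suppose the evidence is drawn from $\bpi$, and set $a_t^\infty=\bpi$. Then $u_t=w_t-w_t^R$, where
\[
w_t=\log\frac{\pi_{\omega_t}}{a_t(\omega_t)},\qquad w_t^R=\log\frac{\pi_{\omega_t}}{a_t^R(\omega_t)}.
\]
The first two bounds in \eqref{eq:fine} follow from \eqref{eq:laplace} and \eqref{eq:drift}, with $N=t-1$ and $N=R+t-1$. For $t>R$, the difference
\[
a_t^R(k)-a_t(k)=\frac{r_k-Ra_t(k)}{R+t+K-1}
\]
has $L^4$ norm at most $C(\sqrt R+R/\sqrt t)/t\le C\sqrt R/t$. By \eqref{eq:laplace} and \eqref{eq:logdiff}, $\E u_t^2\le CR/t^2$, which gives the third bound.
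\end{proof}

With $w_t$ as in this proof, define the martingale $H(T)=\sum_{s\le T}(w_s-\E[w_s|\F_{s-1}])$, and let $\langle H\rangle(T)$ be its predictable quadratic variation. Its $s$th increment has $L^4$ norm at most $Cs^{-1/2}$.

\begin{lemma}\label{lem:qv}
Let the evidence be drawn from $\bpi$, and let $T=\min(t,R)$ be finite. Then
\begin{align}
\log\Lambda(t)&=\tfrac{K-1}2\log(1+T)+O_P(1),\label{eq:qv1}\\
\langle H\rangle(T)&=(K-1)\log(1+T)-2H(T)+O_P(1),\label{eq:qv2}\\
\textstyle\sum_{s\le t}u_s^2&=\langle H\rangle(T)+O_P(1).\label{eq:qv3}
\end{align}
\end{lemma}

\begin{proof}
For a histogram $\mathbf n$ of $N$ draws from $\bpi$, let
\[
G(\mathbf n)=\log\frac{B(\one)\prod_k\pi_k^{n_k}}{B(\mathbf n+\one)}.
\]
Then $e^{G(\mathbf n)}$ is $\binom{N+K-1}{K-1}$ times the multinomial probability of $\mathbf n$. When $\|\mathbf n-N\bpi\|\le a\sqrt N$, Stirling's formula shows that this probability is within a factor $C(a)$ of $(N+1)^{-(K-1)/2}$. Hence
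\[
G(\mathbf n)=\tfrac{K-1}2\log(1+N)+O_P(1).
\]
For finite $t$ and $R$, we have $\log\Lambda(t)=G(\mathbf n_t)+G(\mathbf r)-G(\mathbf n_t+\mathbf r)$. The ratio $(1+t)(1+R)/(1+t+R)$ lies between $(1+T)/2$ and $1+T$, which gives \eqref{eq:qv1}. The case $t=\infty$ follows by passing to the almost sure limit. For $R=\infty$, we have $\log\Lambda(t)=G(\mathbf n_t)$.

Let $v_s=\E[w_s^2|\F_{s-1}]$ and $e_s=\E[w_s|\F_{s-1}]$. By \eqref{eq:laplace} and \eqref{eq:drift}, $\E|e_s-v_s/2|\le Cs^{-3/2}$ and $\E e_s^2\le Cs^{-2}$. Therefore $\langle H\rangle(T)=\sum_{s\le T}v_s+O_P(1)$, and
\[
G(\mathbf n_T)=\sum_{s\le T}w_s=H(T)+\tfrac12\langle H\rangle(T)+O_P(1).
\]
This proves \eqref{eq:qv2}.

The martingale $\sum_{s\le T}(w_s^2-v_s)$ is bounded in $L^2$, because $\E w_s^4\le Cs^{-2}$. Also $u_s^2-w_s^2=-w_s^R(2w_s-w_s^R)$, so for finite $R$
\[
\sum_{s\le T}\E|u_s^2-w_s^2|\le C\sum_{s\le R}(Rs)^{-1/2}\le C,
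\]
while $u_s=w_s$ for $R=\infty$. The terms with $s>R$ are controlled by \eqref{eq:fine}. This proves \eqref{eq:qv3}.
\end{proof}

\section{Distributed Learning with General Aggregation Rules}\label{sec:conv}

Write $x_{it}=\log\mu_{it}$, $D_t=\osc(\x_t)$ and $g_{it}=\log(\nu_{it}/M_{it}(0))$. The rule \eqref{eq:rule} becomes
\begin{equation}\label{eq:logrule}
x_{i,t+1}=[\W_t\x_t]_i+g_{it}+u_{i,t+1}/y_{i,t+1}.
\end{equation}
Multiplying by $y_{i,t+1}$ and summing over agents and times gives
\begin{equation}\label{eq:mass}
\y_t'\x_t=\sum_j\log\Lambda_j(t)+\sum_{s<t}\y_{s+1}'\mathbf g_s.
\end{equation}

\subsection{Asymptotic Behavior on Ergodic Networks}

We need two auxiliary lemmas. The first compares power means through the variance $V_{it}$ of the entries of $\x_t$ under the $i$th row of $\W_t$.

\begin{lemma}\label{lem:means}
The function $\varphi(p)=\log M_{it}(p)$ satisfies
\[
\tfrac12e^{-|p|D_t}V_{it}\le\varphi'(p)\le\min\big\{\tfrac12e^{|p|D_t}V_{it},\ \tfrac18D_t^2\big\},\qquad
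\big|\varphi(p)-\varphi(0)-\tfrac p2V_{it}\big|\le\tfrac16p^2D_t^3.
\]
\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\log\sum_j[\W_t]_{ij}e^{\lambda x_{jt}}$. Then $\varphi(p)=\int_0^1\psi'(sp)\,ds$, so $\varphi'(p)=\int_0^1s\psi''(sp)\,ds$. The numbers $\psi''(\lambda)$ and $\psi'''(\lambda)$ are the variance and the third central moment under the exponentially tilted weights. Hence $\psi''\le D_t^2/4$ and $|\psi'''|\le D_t^3$. Tilting changes each weight by a factor between $e^{-|\lambda|D_t}$ and $e^{|\lambda|D_t}$. The same holds for the variance, since it is the minimal mean squared distance to a constant. The bounds follow by integration and Taylor's formula.
\end{proof}

The second lemma shows that an averaging inequality with regular multiplicative noise forces convergence, and that its total slack is finite.

\begin{lemma}\label{lem:core}
Let Assumption \ref{as:net} hold. Suppose that $\z_0=\one$ and
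\[
z_{i,t+1}=\hat z_{it}\exp(v_{i,t+1}),\qquad 0\le\hat\z_t\le\W_t\z_t,
\]
where $\hat\z_t$ is $\F_t$-measurable and each $(v_{it})_t$ is regular. Then, almost surely, $Z_t=\y_t'\z_t$ has a finite limit $Z$, and $\sum_t\one'(\W_t\z_t-\hat\z_t)<\infty$. Almost surely on the event that the network is ergodic, $z_{it}\to Z/m$ for all $i$.
\end{lemma}

\begin{proof}
Write $v_{it}=d_{it}+b_{it}$ as in the definition of regularity, and set
\[
1+\epsilon_{it}=\frac{e^{d_{it}}}{\E[e^{d_{it}}|\F_{t-1}]},\qquad\beta_{it}=b_{it}+\log\E[e^{d_{it}}|\F_{t-1}].
\]
Then $e^{v_{it}}=(1+\epsilon_{it})e^{\beta_{it}}$, and $\epsilon_{it}$ is a bounded martingale difference. Both $\E[\epsilon_{it}^2|\F_{t-1}]$ and $|\beta_{it}-b_{it}|$ are at most $C\,\E[d_{it}^2|\F_{t-1}]$, so they are a.s.\ summable.

Let $J_t=\exp(-\sum_{s\le t}\max_i|\beta_{is}|)$, which decreases to a positive limit. We have
\[
J_{t+1}Z_{t+1}\le J_t\sum_iy_{i,t+1}\hat z_{it}(1+\epsilon_{i,t+1}).
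\]
Since $\y_{t+1}$ is $\F_t$-measurable and $\y_{t+1}'\W_t=\y_t'$,
\[
\E[J_{t+1}Z_{t+1}|\F_t]\le J_tZ_t-J_t\,\y_{t+1}'(\W_t\z_t-\hat\z_t).
\]
Thus $J_tZ_t$ is a nonnegative supermartingale, and the subtracted terms have expected sum at most $m$. As $y_{it}\ge\delta$, this proves the first two claims and shows that $\z_t$ is a.s.\ bounded.

We may therefore write
\[
\z_{t+1}=\W_t\z_t+\boldsymbol\zeta_{t+1}+\mathbf f_{t+1},\qquad\zeta_{i,t+1}=\hat z_{it}\epsilon_{i,t+1},
\]
with $\sum_t\|\mathbf f_t\|_\infty<\infty$ a.s. The numbers $\sigma_t=m\sum_i\hat z_{it}^2\,\E[\epsilon_{i,t+1}^2|\F_t]$ are also a.s.\ summable. Fix $T$, and for $t\ge T$ define
\[
\mathbf N_T=\mathbf 0,\qquad\mathbf N_{t+1}=\W_t\mathbf N_t+\boldsymbol\zeta_{t+1},\qquad Q_t=\sum_iy_{it}N_{it}^2.
\]
Jensen's inequality gives $\sum_iy_{i,t+1}[\W_t\mathbf N_t]_i^2\le Q_t$. Since $y_{i,t+1}\le m$, it follows that $\E[Q_{t+1}|\F_t]\le Q_t+\sigma_t$.

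For $a>0$, stop at the first $t\ge T$ with $\sigma_T+\dots+\sigma_t>a^2$. The stopped version of $Q_t+a^2-\sum_{s=T}^{t-1}\sigma_s$ is a nonnegative supermartingale starting at $a^2$. Its maximal inequality yields
\[
\mathbb P\Big(\sup_{t\ge T}Q_t>a\Big)\le a+\mathbb P\Big(\sum_{t\ge T}\sigma_t>a^2\Big).
\]
Hence $\sup_{t\ge T}\|\mathbf N_t\|_\infty\to0$ in probability as $T\to\infty$.

Finally, $\z_t=\W_{t:T}\z_T+\mathbf N_t+\sum_{s=T+1}^t\W_{t:s}\mathbf f_s$. On the event of ergodicity, this gives
\[
\limsup_{t\to\infty}\osc(\z_t)\le2\sup_{t\ge T}\|\mathbf N_t\|_\infty+2\sum_{s>T}\|\mathbf f_s\|_\infty.
\]
The left side does not depend on $T$, and the right side tends to zero in probability. So $\osc(\z_t)\to0$ a.s.\ on that event. Since $Z_t/m$ is a convex combination of the $z_{it}$, each $z_{it}$ tends to $Z/m$.
\end{proof}

To prove the main theorem, we apply this lemma to a power of the beliefs that is strictly larger than $\bar p$. The slack then controls the nonlinear terms $g_{it}$.

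\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Convergence.} Let $q=\bar p+1$, and let $c_i\ge0$ be the constant of Lemma~\ref{lem:regular} for agent $i$. Set
\[
z_{it}=\mu_{it}^q,\qquad\hat z_{it}=\nu_{it}^q\exp\Big(-\frac{qc_i}{(t+1)y_{i,t+1}}\Big),\qquad v_{it}=\frac{q(u_{it}+c_i/t)}{y_{it}}.
\]
The $v_{it}$ are regular, and $\hat z_{it}\le M_{it}(\bar p)^q\le M_{it}(q)^q=[\W_t\z_t]_i$. From now on we work on the event of ergodicity. By Lemma~\ref{lem:core}, all beliefs converge to a common $\mu_\infty\in[0,\infty)$, and
\begin{equation}\label{eq:slack}
\sum_t\big(M_{it}(q)^q-M_{it}(\bar p)^q\big)<\infty.
\end{equation}

\emph{Identification.} On the event $\mu_\infty>0$, the sequence $\x_t$ is bounded. By \eqref{eq:slack} and the lower bound of Lemma~\ref{lem:means}, $\sum_tV_{it}<\infty$. The upper bound then gives
\[
\sum_t|g_{it}|\le\sum_t\log\frac{M_{it}(\bar p)}{M_{it}(-\bar p)}<\infty.
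\]
Letting $t\to\infty$ in \eqref{eq:mass} shows that $\prod_j\tL_j>0$ and that \eqref{eq:main} and \eqref{eq:Delta} hold on this event. Consequently, if $\prod_j\tL_j=0$, then $\mu_\infty=0$ a.s., and we set $\Delta=0$.

If $\prod_j\tL_j>0$, then all $c_i$ vanish. Lemma~\ref{lem:core} now also applies to $z_{it}=\mu_{it}^{-q}$, with $\hat z_{it}=\nu_{it}^{-q}\le M_{it}(-q)^{-q}=[\W_t\z_t]_i$. Thus $\mu_{it}^{-q}$ is a.s.\ bounded, and $\mu_\infty>0$.

\emph{Converse.} Fix agents $i$ and $j$. Give agent $j$ the evidence $(1,0,\dots,0)$ and give the others none. Choose $\bpi_j$ with positive entries and $\pi_{j1}\ne1/K$, so that $\tL_j=K\pi_{j1}\ne1$. By \eqref{eq:logrule},
\[
x_{it}-\frac1m\log\Lambda_j(t)=\sum_{s=1}^t\alpha_{t,s}u_{js},\qquad\alpha_{t,s}=\frac{[\W_{t:s}]_{ij}}{y_{js}}-\frac1m.
\]
By hypothesis, this tends to zero in probability. The coefficients are deterministic and bounded. Take any subsequence of times along which $\alpha_{t,s}\to\alpha_s$ for every $s$. We have $u_{js}=d_s+b_s$, with martingale differences satisfying $\E d_s^2=O(s^{-2})$ and with $\sum_s|b_s|<\infty$. So $\sum_s\alpha_su_{js}$ converges a.s., and by dominated convergence it is the limit in probability along the subsequence. Hence $\sum_s\alpha_su_{js}=0$ a.s.

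Interchanging $\omega_{js}$ and $\omega_{j,s+1}$ preserves the law of the signals. It leaves $u_{js}+u_{j,s+1}$ and all other updates unchanged, and it changes $u_{js}$ with positive probability. Therefore $\alpha_s=\alpha_{s+1}$ for every $s$. It follows that $\alpha_1\log\tL_j=0$, so all $\alpha_s$ vanish. By compactness, $[\W_{t:s}]_{ij}\to y_{js}/m$ for all $i,j$ and $s\ge1$. Since $\W_{t:0}=\W_{t:1}\W_0$, the network is ergodic.
\end{proof}

\subsection{Rate of Convergence}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We argue along a sample path. Theorem~\ref{thm:main} gives $D_t\to0$, Lemma~\ref{lem:regular} gives $\|\uu_t\|=O(1/t)$, and Lemma~\ref{lem:means} gives $|g_{it}|\le\bar pD_t^2/8$. Each aggregate lies between the smallest and the largest belief, so $D_{t+1}\le D_t+O(1/t)$. Iterating \eqref{eq:logrule} over $\tau$ steps shows that, for large $t$,
\[
D_{t+\tau}\le(1-\eta)D_t+O(D_t^2)+O(1/t)\le(1-\eta/2)D_t+O(1/t).
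\]
Thus $D_t=O(1/t)$ and $\sum_{s\ge t}\|\mathbf g_s\|=O(1/t)$. Now \eqref{eq:rate} follows from \eqref{eq:mass}.

Expanding \eqref{eq:product} with $n_{jkt}=t\pi_{jk}+O(t^{2/3})$ gives
\[
\log\frac{\Lambda_j(t)}{\tL_j}=\frac1t\sum_{s\le t}\xi_{js}+O(t^{-2/3})\quad\text{a.s.}
\]
The variables $m^{-1}\sum_j\xi_{js}$ are i.i.d.\ with mean zero and variance $\sigma^2$, so the central limit theorem completes the proof.
\end{proof}

\subsection{Sharpness of the Assumptions}\label{sec:sharp}

\begin{proposition}
The convergence in Theorem \ref{thm:main} can fail if $\bar p=\infty$ is allowed. It can also fail for the log-linear rule if $\A_t$ may depend on the signals at time $t+1$.
\end{proposition}

\begin{proof}
Take $m=2$, and give both agents the evidence $(1,0,\dots,0)$ and signal distributions with positive entries. Then $\xi_{1t}$ and $\xi_{2t}$ are independent, centered and nonconstant.

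First let $\A_t=\one\one'/2$ and $\nu_{it}=\max_j\mu_{jt}$. By Lemma~\ref{lem:regular},
\[
\max_jx_{jt}=\sum_{s\le t}\max_ju_{js}=\E[\max_j\xi_{j1}]\log t+O(1)\to\infty\quad\text{a.s.}
\]

Next use the log-linear rule. If $D_t\ge1$, take $\A_t=\one\one'/2$. Otherwise take the identity or the transposition, whichever makes $D_{t+1}=D_t+|u_{1,t+1}-u_{2,t+1}|$. Lemma~\ref{lem:regular} gives $\sum_t|u_{1t}-u_{2t}|=\infty$ a.s., so $D_t\ge1$ infinitely often. The network is then ergodic, but the beliefs have no common positive limit.
\end{proof}

\subsection{Learning with General Uncertain Models}\label{sec:general}

Let agent $i$ have jointly measurable positive densities $P_i(\omega|\phi)$, with signals and parameters in standard Borel spaces. Assume that distinct parameters give distinct distributions. Let $f_i$ be a prior, and suppose the evidence turns it into a posterior with density $\Psi_i\in(0,\infty)$ relative to $f_i$. As in \cite{General}, put
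\[
\Lambda_i(t)=\frac{\int\Psi_i(\phi)\prod_{s\le t}P_i(\omega_{is}|\phi)\,f_i(d\phi)}{\int\prod_{s\le t}P_i(\omega_{is}|\phi)\,f_i(d\phi)},\qquad\ell_{it}=\frac{\Lambda_i(t)}{\Lambda_i(t-1)}.
\]

\begin{proposition}\label{prop:general}
Let the network and the aggregates be fixed measurable functions of past signals and independent randomness, satisfying Assumptions \ref{as:net} and \ref{as:rule}. For $(f_1\otimes\dots\otimes f_m)$-almost every true parameter $(\phi_1,\dots,\phi_m)$, conclusions \eqref{eq:main} and \eqref{eq:Delta} hold a.s.\ on the event of ergodicity, with $\tL_j=\Psi_j(\phi_j)$.
\end{proposition}

\begin{proof}
Draw the parameters independently from the priors. By Fubini's theorem, it suffices to argue under the resulting joint law. Doob's theorem \cite{Doob} states that, under this law, an identifiable parameter is a.s.\ a measurable function of the signal sequence. Hence $\Lambda_i(t)=\E[\Psi_i(\phi_i)|\F_t]$ is a martingale with the positive limit $\Psi_i(\phi_i)$. The proof of Theorem~\ref{thm:main} then applies with $c_i=0$, provided that $\log\ell_{it}$ is regular.

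We check regularity by the Hellinger argument of \cite{KLS}. Put $w_t=\sqrt{\ell_{it}}-1$ and $h_t=\E[w_t^2|\F_{t-1}]$. Since $\E[\ell_{it}|\F_{t-1}]=1$, we have $\E[w_t|\F_{t-1}]=-h_t/2$. The nonnegative martingale $\sqrt{\Lambda_i(t)}/\prod_{s\le t}(1-h_s/2)$ converges, and its numerator has a positive limit. So $\sum_th_t<\infty$, and hence $\sum_tw_t^2<\infty$, a.s. Let $w_t^\circ=w_t1_{\{w_t\le1\}}$ and $d_t=2(w_t^\circ-\E[w_t^\circ|\F_{t-1}])$. Then
\[
|d_t|\le4,\qquad\E[d_t^2|\F_{t-1}]\le4h_t,\qquad|\E[w_t^\circ|\F_{t-1}]|\le3h_t/2.
\]
For large $t$, $\log\ell_{it}-d_t=O(w_t^2+h_t)$, which is summable.
\end{proof}

Compared with \cite[Theorem IV.1]{General}, the convergence here is almost sure, and the model need not be smooth, conjugate or finite dimensional. On the other hand, Proposition~\ref{prop:general} excludes a null set of parameters and does not cover misspecified models.

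\section{The Effects of Aggregation on the Point of Convergence}\label{sec:point}

Assumption~\ref{as:large} holds throughout this section. The recursion is $\x_{t+1}=F_t(\x_t)+\uu_{t+1}$ with $\x_0=\mathbf 0$, where
\[
[F_t(\x)]_i=\frac1p\log\sum_j[\A_t]_{ij}e^{px_j},
\]
and $F_t(\x)=\A_t\x$ if $p=0$. Constants may depend on $m,p,\tau,\eta$ and the $\bpi_j$.

\subsection{An Energy Balance}

To second order, aggregation raises the sum of the log-beliefs by $p/2$ times the squared disagreement that it removes. In the long run, the amount removed equals the amount that the signals create, whatever the network. The following deterministic lemma makes this precise.

\begin{lemma}\label{lem:energy}
Each $F_t$ is monotone, commutes with adding constants, and is nonexpansive in $\|\cdot\|_\infty$. For arbitrary inputs $\uu_t$,
\begin{equation}\label{eq:osc}
D_t\le\sum_{s=1}^t(1-\eta)^{\lfloor(t-s)/\tau\rfloor}\osc(\uu_s).
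\end{equation}
Let $\mathbf h_t=F_t(\x_t)^\perp$ and $X_t=\mathbf h_{t-1}'\uu_t-\frac1{2m}\sum_{j\ne l}u_{jt}u_{lt}$. Then $\|\mathbf h_t\|\le\sqrt mD_t$, and
\begin{equation}\label{eq:energy}
m\bar x_t=\sum_{s=1}^t\Big(\one'\uu_s+\frac\kappa2\|\uu_s\|^2+pX_s\Big)+O\Big(D_t^2+\sum_{s<t}D_s^3\Big).
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian of $F_t$ is row-stochastic. This gives the first sentence, the inequality $\osc(F_t(\x)-F_t(\z))\le\osc(\x-\z)$, and the bound on $\mathbf h_t$.

The composition $F_{t:s}=F_{t-1}\circ\dots\circ F_s$ has the same form as $F_t$, with matrix $\A_{t:s}$. When $t-s=\tau$, the entries of this matrix lie in $[\eta,1]$. The $(i,j)$ entry of the Jacobian is then at least $\eta e^{px_j}/\sum_le^{px_l}$. So the rows of the Jacobian share a common part of mass $\eta$, and it contracts $\osc$ by the factor $1-\eta$. Integrating along a segment gives the same contraction for differences of values of $F_{s+\tau:s}$. Now \eqref{eq:osc} follows from the telescoping sum
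\[
\x_t=\sum_{s=1}^t\big(F_{t:s}(\x_s)-F_{t:s}(\x_s-\uu_s)\big).
\]

By Lemma~\ref{lem:means}, $\one'\mathbf g_t=\frac p2\sum_iV_{it}+O(D_t^3)$ and $\|\mathbf g_t\|=O(D_t^2)$. Double stochasticity and $\mathbf h_t=\A_t\x_t^\perp+\mathbf g_t^\perp$ give
\[
\sum_iV_{it}=\|\x_t^\perp\|^2-\|\A_t\x_t^\perp\|^2=\|\x_t^\perp\|^2-\|\mathbf h_t\|^2+O(D_t^3).
\]
Since $\x_{t+1}^\perp=\mathbf h_t+\uu_{t+1}^\perp$, we also have
\[
\|\x_{t+1}^\perp\|^2=\|\mathbf h_t\|^2+(1-1/m)\|\uu_{t+1}\|^2+2X_{t+1}.
\]
Eliminate $\|\mathbf h_t\|^2$ and insert the result in \eqref{eq:mass}. The terms $\|\x_s^\perp\|^2$ telescope, which gives \eqref{eq:energy}.
\end{proof}

\subsection{The True Hypothesis}

\begin{proof}[Proof of Theorem \ref{thm:true}]
By \eqref{eq:fine}, \eqref{eq:osc} and Minkowski's inequality, $\|D_t\|_{L^4}\le Ct^{-1/2}$, uniformly in the $R_j$. Given $\F_{s-1}$, the vector $\mathbf h_{s-1}$ is known and the coordinates of $\uu_s$ are independent. Therefore \eqref{eq:fine} gives
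\[
\E X_s^2\le Cs^{-2},\qquad\E\big|\E[X_s|\F_{s-1}]\big|\le Cs^{-3/2}.
\]
Thus $\sum_{s\le t}X_s$ is an $L^2$-bounded martingale plus an $L^1$-bounded term. The remainder in \eqref{eq:energy} is also bounded in $L^1$, and $|x_{it}-\bar x_t|\le D_t$. Uniformly in $t$ and the $R_j$, we obtain
\[
\log\mu_{it}=\frac1m\sum_j\log\Lambda_j(t)+\frac\kappa{2m}\sum_j\sum_{s\le t}u_{js}^2+O_P(1).
\]
When all $R_j$ are finite, each explicit term converges a.s., by Theorem~\ref{thm:main} and Lemma~\ref{lem:regular}. The relation then also holds for $t=\infty$. With $H=\sum_jH_j(T_j)$, Lemma~\ref{lem:qv} turns it into
\begin{equation}\label{eq:expansion}
\log\mu_{it}=\frac{K-1}2(1+\kappa)L-\frac\kappa mH+O_P(1).
\end{equation}

The variable $H$ is the terminal value of the martingale $\sum_jH_j(\min(s,T_j))$, and $\E H^2\le CL$. By conditional independence and \eqref{eq:qv2}, its predictable quadratic variation is
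\[
\sum_j\langle H_j\rangle(T_j)=(K-1)mL-2H+O_P(1).
\]
After division by $(K-1)mL$, this tends to one in probability. The fourth moments of the increments have a bounded sum, so the normalized increments satisfy Lyapunov's condition. These are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, which gives $H/\sqrt{(K-1)mL}\Rightarrow\mathcal N(0,1)$. The theorem follows from \eqref{eq:expansion}.
\end{proof}

\subsection{False Hypotheses}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Constants may now also depend on the $\rho_j$.

\emph{The frozen recursion.} For fixed $s>0$, the inputs are i.i.d.\ and bounded, so $D_t$ is bounded by \eqref{eq:osc}. The maps $F_t$ are monotone and commute with constants, so $\max_ix_{it}$ is a subadditive process. By Kingman's theorem \cite{King}, $x_{it}/t$ converges a.s.\ and in $L^1$ to a constant $\gamma(s)$. Nonexpansiveness shows that $\gamma$ is locally Lipschitz on $(0,\infty)$ and that
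\[
|\gamma(s)|\le\max_{j,k}|\log\ell_j^{(s)}(k)|\le C\log(1+1/s).
\]

The frozen update of agent $j$ has mean one and variance $v_j=\rho_j^2\chi_j^2/(\rho_j+s)^2$. Also
\[
\beta:=\max_{j,k}|\ell_j^{(s)}(k)-1|\le C\max_j\chi_j/(1+s).
\]
When $\beta\le1/2$, we have $D_t=O(\beta)$ and
\[
\E u_{jt}=-v_j/2+O(\beta^3),\qquad\E u_{jt}^2=v_j+O(\beta^3),\qquad\E X_t=O(\beta^3).
\]
Take expectations in \eqref{eq:energy}, divide by $mt$, and let $t\to\infty$ to obtain
\[
\gamma(s)=-\frac{1-\kappa}{2m}\sum_j\frac{\rho_j^2\chi_j^2}{(\rho_j+s)^2}+O(\beta^3).
\]
So $\gamma(s)=O(s^{-2})$ at infinity, and $\gamma$ is integrable. If $\max_j\chi_j$ is small, the expansion holds for all $s>0$, and integrating it gives \eqref{eq:Gamma}.

\emph{The sign.} Power means increase with $p$, so $\gamma(s)$ is nondecreasing in $p$. It therefore suffices to treat $p=1$. Then
\[
\frac{\one'\boldsymbol\mu_{t+1}}{\one'\boldsymbol\mu_t}=\sum_j\lambda_{jt}\,\ell_j^{(s)}(\omega_{j,t+1}),\qquad\boldsymbol\lambda_t=\frac{\A\boldsymbol\mu_t}{\one'\boldsymbol\mu_t}.
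\]
Since $D_t$ is bounded, $\boldsymbol\lambda_t$ stays in a fixed compact set of strictly positive probability vectors. If some $\bpi_{j\theta}\ne\bpi_j$, then for each such vector the sum has mean one and, by independence, is nonconstant. By Jensen's inequality and compactness, its expected logarithm is at most a negative constant. Hence $\gamma(s)<0$ for all $s>0$, and $\Gamma<0$.

\emph{The actual recursion.} Fix $0<a<1<S$ and omit integer parts. We treat the times before $aR$, after $SR$, and in between separately.

For the early times, \eqref{eq:crude} and nonexpansiveness give
\[
\E\|\x_{aR}\|_\infty\le\sum_{t\le aR}\E\|\uu_t\|_\infty\le CRa\log(2/a).
\]

For the late times, \eqref{eq:crude} and \eqref{eq:osc} give $\|D_t\|_{L^2}\le CR/t$. Hence $\sum_{t\ge SR}\E\|\mathbf g_t\|\le CR/S$. At $t=SR$, all the logarithms on the right of \eqref{eq:product} are uniformly $O(1/S)+o_P(1)$. By \eqref{eq:main}, \eqref{eq:Delta} and \eqref{eq:mass}, $R^{-1}|\log\mu_\infty-\bar x_{SR}|$ is therefore at most a variable of mean $O(1/S)$ plus $o_P(1)$.

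For the remaining times, divide $[a,S]$ into intervals $[s,s+h]$. By \eqref{eq:ell} and the law of large numbers,
\[
\max_j\ \max_{sR<t\le(s+h)R}\big|u_{jt}-\log\ell_j^{(s)}(\omega_{jt})\big|\le C(a)h+o_P(1).
\]
The vector $\x_{sR}$ is within $D_{sR}=O_P(1)$ of a constant vector. Compare the actual recursion with the frozen one started from that constant vector and driven by the same signals. Nonexpansiveness gives
\[
\Big|\frac{\bar x_{(s+h)R}-\bar x_{sR}}R-h\gamma(s)\Big|\le C(a)h^2+o_P(1).
\]
Sum over the intervals, and let $R\to\infty$ and then $h\to0$. This shows that $(\bar x_{SR}-\bar x_{aR})/R\to\int_a^S\gamma(s)\,ds$ in probability. Letting $a\to0$ and $S\to\infty$ completes the proof.
\end{proof}

\section{Numerical Comparison}\label{sec:num}

We ran no new simulations, but those of \cite[Section VII]{HUKJ} provide a check on Theorem~\ref{thm:true}. They use $m=20$ and $K=2$, and for certain agents they report the median ratio of the beliefs in the true hypothesis at times $10^6$ and $10^3$. The leading term of the theorem predicts the ratio $1000^{(1+\kappa)/2}$.

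\begin{center}
\begin{tabular}{l|c|c|c}
Rule & Exponent $(1+\kappa)/2$ & Predicted ratio & Reported in \cite{HUKJ}\\\hline
Log-linear & $0.5$ & $31.6$ & $33.03$\\
DeGroot & $0.975$ & $841.4$ & $880.90$
\end{tabular}
\end{center}

Both predictions are within five percent of the reported values, with no fitted parameter and no use of the graph.

\section{Conclusion}\label{sec:end}

Beliefs built from uncertain models converge for every rule between two power means on every ergodic network, and ergodicity is exactly what the log-linear rule needs to reach the centralized limit. On uniformly mixing networks, the choice of rule changes the limit but not the rate at which it is approached. For a power mean with doubly stochastic weights, the leading effect on the true hypothesis and on nearby false ones is determined by the single number $\kappa=p(1-1/m)$.

Two questions remain open. We have not determined the sign of $\Gamma$ for distant hypotheses when $p>1$. We also do not know the slowest mixing under which the law of Theorem~\ref{thm:true} persists.

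\begin{thebibliography}{99}
\bibitem{JMST} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, pp.~210--225, 2012.
\bibitem{HUKJ} J.~Z. Hare, C.~A. Uribe, L.~Kaplan, and A.~Jadbabaie, ``Non-Bayesian social learning with uncertain models,'' arXiv:1909.09228, 2019.
\bibitem{UHKJ} C.~A. Uribe, J.~Z. Hare, L.~Kaplan, and A.~Jadbabaie, ``Non-Bayesian social learning with uncertain models over time-varying directed graphs,'' arXiv:1909.04255, 2019.
\bibitem{Gauss} J.~Z. Hare, C.~A. Uribe, L.~Kaplan, and A.~Jadbabaie, ``Non-Bayesian social learning with Gaussian uncertain models,'' arXiv:1910.11251, 2019.
\bibitem{General} J.~Z. Hare, C.~A. Uribe, L.~Kaplan, and A.~Jadbabaie, ``A general framework for distributed inference with uncertain models,'' arXiv:2011.10669, 2020.
\bibitem{MTJ} P.~Molavi, A.~Tahbaz-Salehi, and A.~Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol.~86, pp.~445--490, 2018.
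\bibitem{ORC} S.~Oukaci, P.~Rodr\'iguez Farr\'es, and J.~Cerquides, ``Non-Bayesian social learning with heterogeneous and time-varying aggregation rules,'' arXiv:2610.13611, 2026.
\bibitem{PFT} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity,'' arXiv:2010.06695, 2020.
\bibitem{KITS} M.~Kayaalp, Y.~\.Inan, E.~Telatar, and A.~H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741, 2022.
\bibitem{TN} B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow and consensus in random models,'' arXiv:1001.1890, 2010.
\bibitem{PCC} A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.
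\bibitem{Len} E.~Lenglart, ``Relation de domination entre deux processus,'' \emph{Ann. Inst. H. Poincar\'e B}, vol.~13, pp.~171--179, 1977.
\bibitem{Bir} G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, pp.~219--227, 1957.
\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, pp.~2506--2517, 2009.
\bibitem{CB} B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, pp.~453--471, 1990.
\bibitem{Doob} J.~L. Doob, ``Application of the theory of martingales,'' in \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949, pp.~23--27.
\bibitem{KLS} Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev, ``On the question of absolute continuity and singularity of probability measures,'' \emph{Math. USSR-Sb.}, vol.~33, pp.~203--221, 1977.
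\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{King} J.~F.~C. Kingman, ``Subadditive ergodic theory,'' \emph{Ann. Probab.}, vol.~1, pp.~883--909, 1973.
\end{thebibliography}

\end{document}
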